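# Partially coupled scenario decomposition for nonconvex two-stage problems: convergence order and sharp scaling under random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how the work of scenario decomposition grows with the number $N$ of scenarios when the recourse value functions need not be Lipschitz, continuous, or finite. We assume fixed stage dimensions, bounded definable (e.g., factorable) recourse data, and scenario weights $O(1/N)$. The linking right-hand sides and the first-stage costs receive random perturbations of fixed size.

We propose a lower bounding scheme that keeps $d$ scenarios coupled in each node, where $d$ is the number of first-stage variables, and dualizes the others with polynomial multipliers. Almost surely it attains any prescribed convergence order uniformly on the domain, whereas groups of $d-1$ scenarios do not suffice.

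For tolerance $\varepsilon$ and any fixed $\eta>0$, the resulting branch-and-bound algorithm needs $O(N^{\max\{1,\theta\}+\eta}+N\log(1/\varepsilon))$ subproblems in expectation. Each involves at most $d$ scenarios and is assumed to be solved exactly. Here $\theta=d(1-\alpha)/2$ for $\alpha$-Hölder value functions, $\theta=d/2$ for finite ones, and $\theta=d$ otherwise.

These exponents are optimal among bounds that use scenario groups of bounded size and multipliers of bounded degree. In the first two cases this holds for arbitrary branching within the scenarios at tolerances $\varepsilon\le N^{-2}$, and in the third for branching into boxes. Within this class, near-linear scaling for all problems with complete recourse is therefore possible exactly when $d\le2$.

**Keywords** Two-stage stochastic programming · Decomposition · Convergence analysis · Clustering · Smoothed analysis

**List of symbols**

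| Symbol | Meaning |
|---|---|
| $d$, $N$ | Numbers of first-stage variables and of scenarios |
| $v_s$, $V$, $V^*$ | Scenario value function, overall objective, optimal value |
| $B$, $\mathrm W(B)$ | Box of first-stage values and its width |
| $\ell_s$, $e_s(B)$ | Polynomial underestimator of $v_s$ and its error on $B$ |
| $P$ | Order of the scheme; the $\ell_s$ have degree below $P$ |
| $\alpha$, $\theta$ | Hölder exponent and scaling exponent |

## 1 Introduction

In a two-stage stochastic program, one decision is fixed before the scenario is known and a recourse decision is made afterwards [2]. Decomposition makes the cost of one branch-and-bound (B&B) node linear in the number of scenarios. It gives no control over the number of nodes. We bound the total work, concentrating on problems in which nonconvex constraints or integer recourse destroy Lipschitz continuity.

### 1.1 Problem formulation and notation

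Let $\mathcal X=[0,1]^d$ and $N\ge3$. We consider

$$
V^*:=\min_{x\in\mathcal X}V(x),\qquad V(x):=\varphi(x)+\sum_{s=1}^N w_sv_s(x),\qquad \varphi(x):=a^\top x+v_0(x), \tag{TSP}
$$

with weights $w_s>0$ that sum to one. The function $v_0:\mathcal X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and otherwise arbitrary. It contains the first-stage costs and constraints. The scenario value functions are

$$
v_s(x):=u\big(T_s(x)+\xi_s;\omega_s\big),\qquad u(z;\omega):=\min_{y\in\mathcal Y}\{f(z,y;\omega):g(z,y;\omega)\le0\}, \tag{RP}
$$

where $\min\emptyset=+\infty$. The parameters $\omega_s\in\Omega$ are arbitrary scenario data.

The linking constraint $z-T_s(x)=\xi_s\in\mathbb R^q$ passes the first-stage decision to scenario $s$. This is the usual form of a problem with random right-hand sides. General dependence on $x$ is covered by $T_s(x)=x$, in which case $\xi_s$ perturbs the nonanticipativity constraints (NACs).

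Unless indicated otherwise, norms and distances refer to the maximum norm. We fix an integer $P\ge2$ and constants $L\ge1$ and $\sigma\in(0,1]$, and put $\mathcal Z:=[-L-2,L+2]^q$.

**Assumption 1** (*data*) The functions $f,g$ and the sets $\mathcal Y,\Omega$ are definable in an o-minimal expansion of the real field, and $\mathcal Y$ is compact. For each $\omega$, the functions $f,g$ are continuous on $\mathcal Z\times\mathcal Y$, with $|f|\le L$. Each $T_s$ is $C^P$, and its values, Lipschitz constant, and partial derivatives up to order $P$ are bounded by $L$. Finally, $w_s\le L/N$.

Definability covers expressions built from arithmetic operations, powers, $\exp$, $\log$, $\min$, and $\max$ [18]. The set $\mathcal Y$ may impose integrality on bounded variables. No constraint qualification or growth condition is required.

**Assumption 2** (*perturbation*) The vectors $a,\xi_1,\dots,\xi_N$ are independent. The vector $a$ is uniform on $[0,\sigma]^d$ and each $\xi_s$ is uniform on $[0,\sigma]^q$.

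We distinguish two cases.

* **Case $(\mathrm H_\alpha)$**, $0\le\alpha<1$. Each $u(\cdot;\omega_s)$ is finite on $\mathcal Z$ and satisfies $|u(z;\omega_s)-u(z';\omega_s)|\le2L\|z-z'\|^\alpha$. We put $\theta:=d(1-\alpha)/2$.
* **Case (G)**. Nothing further is assumed. We put $\theta:=d$ and read $\alpha=0$ in formulas.

Case $(\mathrm H_0)$ only requires complete recourse and allows jumps.

### 1.2 Literature overview

Dual decomposition combines a Lagrangian relaxation of the NACs with branching on $x$ [3]. The projection-based decomposition algorithms (PBDAs) of [4–6] use first-stage branching for general nonconvex problems. Robertson, Cheng, and Scott [7] showed that their convergence order can be below one, even with optimal multipliers. Order one is guaranteed for Lipschitz value functions, and order two for twice continuously differentiable ones with optimal multipliers. Low orders are associated with the cluster effect [8, 9].

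Langiu, Dahmen, Bongartz, and Mitsos [1] responded with MUSE-BB, which also branches on second-stage variables. It has order at least one for Lipschitz data, but its worst-case effort is exponential in $N$.

Several ways to strengthen decomposition bounds are known. Scenarios can be grouped [10], or some can be retained in a master problem [11]. Monomial multipliers close the duality gap for binary linking variables [12]. General nonlinear multipliers do so for mixed-integer ones [13], although the convergence results there for concrete multiplier families assume conditions that make the value functions Lipschitz.

For linear problems with pure integer recourse, finite B&B is possible in the space of linking variables [14]. The closest probabilistic analysis known to us is that of Dey, Molinaro, and Xu [15], who obtain quasi-polynomial trees for random binary packing problems of growing dimension. Our model follows smoothed analysis [16].

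### 1.3 Challenges of existing algorithms

Three questions are raised in [1].

1. Can a good convergence order be combined with less than exponential scaling in $N$?
2. Does a convergence order below one really force clustering?
3. Is the linear scaling commonly attributed to decomposition real, given that the outer tree may grow with $N$?

The difficulty lies in the singularities of the value functions. Each scenario can have a hypersurface on which its value jumps, has a cusp, or becomes infinite. Together, these hypersurfaces can divide $\mathcal X$ into $\Theta(N^d)$ cells.

### 1.4 A new decomposition algorithm for TSP

In general position, at most $d$ of these hypersurfaces pass through any point. We therefore treat $d$ scenarios jointly in each node and replace the others by polynomials. Under Assumptions 1 and 2 we prove the following.

* The scheme almost surely has convergence order $P$, uniformly on $\mathcal X$ (Theorem 1). The number $d$ cannot be reduced (Proposition 1).
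* For sufficiently large $P$, the expected number of nodes is $O(N^\theta\log^{2d+1}N+\log(1/\varepsilon))$. The expected number of subproblems is $O(N^{\max\{1,\theta\}+\eta}+N\log(1/\varepsilon))$ (Theorem 2).
* For small $\varepsilon$, bounds based on bounded groups and bounded-degree multipliers can require $\Omega((N/\log N)^\theta)$ nodes (Theorem 3). In case (G), this statement is restricted to boxes.

For this class of bounds, which includes those of MUSE-BB and the Lagrangian bounds of PBDAs, the outcome is as follows.

| Value functions | $\theta$ | Near-linear scaling attainable |
|---|---|---|
| $\alpha$-Hölder | $d(1-\alpha)/2$ | iff $d\le2/(1-\alpha)$ |
| $1/2$-Hölder, as in [1, Example 1] | $d/4$ | iff $d\le4$ |
| Finite, possibly discontinuous | $d/2$ | iff $d\le2$ |
| Possibly infinite (branching into boxes) | $d$ | iff $d=1$ |

In this model, low regularity is compatible with logarithmic dependence on the tolerance. Its cost appears in the dependence on the number of scenarios.

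Section 2 introduces the bounding subproblems and Sect. 3 the algorithm. Section 4 contains the analysis, and Sect. 5 discusses its limits.

## 2 Decomposable bounding subproblems for TSP

Fix a set of points in the unit cube that is unisolvent for polynomials of degree below $P$, and map it affinely to each nondegenerate box $B\subset\mathcal X$. To *model* scenario $s$ on $B$, evaluate $v_s$ at these points. Let $\pi_s$ be the interpolant if all values are finite, and let $\pi_s=0$ otherwise. Then compute

$$
m_s:=\min_{B}(v_s-\pi_s),\qquad \ell_s:=\pi_s+m_s,\qquad e_s(B):=\sup_B(v_s-\ell_s)\in[0,\infty].
$$

If $m_s=+\infty$, the box is infeasible. In that case we set $e_s(B):=0$, assign the lower bound $+\infty$ to $B$, and set its gap to zero.

Otherwise, let $S$ contain the $d$ scenarios with the largest $w_se_s(B)$, or all scenarios if there are fewer. Solve the *partially coupled problem*

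$$
\mathrm{LB}(B):=\min_{x\in B}\Big\{\varphi(x)+\sum_{s\in S}w_sv_s(x)+\sum_{s\notin S}w_s\ell_s(x)\Big\}. \tag{PC}
$$

This is a deterministic equivalent with at most $d$ scenarios and one additional polynomial. If $\hat x_B$ is a minimizer, then

$$
\mathrm{LB}(B)\le\min_BV\le V(\hat x_B)\le \mathrm{LB}(B)+\Gamma(B),\qquad \Gamma(B):=\min_{|S|\le d}\sum_{s\notin S}w_se_s(B). \tag{1}
$$

No dual problem is solved. For $P=2$, the slopes of the $\ell_s$ are ordinary NAC multipliers obtained by finite differences.

A *subproblem* is an evaluation of some $v_s$, a computation of $m_s$ or $e_s(B)$, or an instance of PC. Its size is independent of $N$. We assume that subproblems are solved exactly and count how many are needed. The computation of $e_s(B)$ is a max–min problem, and Remark 1 gives a variant that avoids it.

## 3 Proposed algorithm

Modeling every scenario in every node would multiply the number of nodes by $N$. However, a scenario whose singularities are far from a box is approximated very accurately there, and its polynomial can be reused in the descendants. The idea of accumulating such polynomials along a tree is borrowed from the fast multipole method [17].

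Put $h_0:=N^{-(2d+1)}$. Each node stores a list of *active* scenarios. For the remaining, *frozen* scenarios it stores only the sums $\sum w_s\ell_s$ and $\sum w_se_s$.

**Subroutine 1** (*processing a cube $B$ of width $h$*)

1. If $B=\mathcal X$ or $h<h_0$, make all scenarios active. Otherwise inherit the active list and both sums from the parent.
2. Model every active scenario on $B$. If one is infeasible throughout $B$, return $\mathrm{LB}(B)=+\infty$ and $\Delta(B)=0$.
3. If $h\ge h_0$, freeze each active scenario with $e_s(B)\le h_0^2$.
4. Choose $S$ among the active scenarios as in Sect. 2 and solve PC, using the stored polynomial for the frozen scenarios.
5. Return $\mathrm{LB}(B)$, $\hat x_B$, and the sum $\Delta(B)$ of the weighted errors of all scenarios outside $S$.

**Algorithm 1**

1. Process $\mathcal X$.
2. Let $\mathrm{UB}$ be the smallest value of $\mathrm{LB}+\Delta$ found so far. Select a leaf $B$ with the smallest lower bound.
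3. If $\mathrm{LB}(B)=+\infty$, report infeasibility. Otherwise, if $\mathrm{LB}(B)\ge\mathrm{UB}-\varepsilon$, return the point $\hat x$ belonging to $\mathrm{UB}$ and its $N$ optimal recourse decisions.
4. Split $B$ into $2^d$ equal cubes, process them, and go to Step 2.

Inequality (1) remains valid with $\Delta$ in place of $\Gamma$. Hence a returned point is feasible and $\varepsilon$-optimal. Frozen scenarios occur only for $h\ge h_0$ and contribute at most $h_0^2$, so

$$
\Delta(B)\le h^2+\Gamma(B). \tag{2}
$$

A cube that is split has a finite lower bound not exceeding $V^*$, and it fails the stopping test. It therefore satisfies

$$
\Delta(B)>\varepsilon,\qquad \min_BV\le V^*+\Delta(B). \tag{3}
$$

If in addition $\Delta(B)$ is finite, then so is $V^*$.

## 4 Theoretical results

The letters $C$ and $c$ denote positive constants that may change between occurrences. They may depend on $d,q,P,L,\sigma,\alpha,\eta$ and the family $(f,g,\mathcal Y,\Omega)$. They do not depend on $N$, $\varepsilon$, $v_0$, or the choice of the $T_s$, $\omega_s$, and $w_s$.

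### 4.1 Preliminaries

Assumptions 1 and 2 hold throughout this subsection. We use three standard facts on o-minimal structures [18]:

* Definable functions admit $C^k$ cell decompositions for every finite $k$.
* Definable sets with empty interior have measure zero.
* The members of a definable family have a uniformly bounded number of connected components.

The estimates in the next lemma are of a type familiar from the work of Yomdin and Gromov [19, 20].

**Lemma 1** (singular sets) *There are compact sets $\Sigma_s\subset\mathcal Z$ with the following properties.*

*(i) Suppose the open ball of radius $r\le1$ around $z\in\mathcal Z$ misses $\Sigma_s$. On this ball, $u(\cdot;\omega_s)$ is either identically $+\infty$ or $C^P$. In the second case, $\|D^ju(z;\omega_s)\|\le Cr^{\alpha-j}$ for $1\le j\le P$.*

*(ii) For each cube $Q$ of width $\lambda$ and each $t\in(0,\lambda]$, the set $\{z\in Q:\operatorname{dist}(z,\Sigma_s)\le t\}$ has volume at most $Ct\lambda^{q-1}$.*

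*Proof* Let $\mathcal D=\{0,1/P,\dots,1\}^q$. For $j\le P$, the directional derivatives $\partial_\nu^ju$ with $\nu\in\mathcal D$ determine $D^ju$ linearly.

Let $U_\omega$ consist of the interior points of $\mathcal Z$ near which one of the following holds:

* $u(\cdot;\omega)\equiv+\infty$;
* $u(\cdot;\omega)$ is $C^{P+1}$, and each $\partial_\nu^ju$ with $\nu\in\mathcal D$ and $1\le j\le P+1$ has constant sign in $\{-1,0,1\}$.

By cell decomposition, $U_\omega$ is open and dense in $\mathcal Z$. The complements $\mathcal Z\setminus U_\omega$ form a definable family of compact null sets. Put $\Sigma_s:=\mathcal Z\setminus U_{\omega_s}$.

*Derivatives:* The ball is connected, so the same alternative and the same signs hold throughout it. In the finite case, let $\psi(t)=u(z+t\nu;\omega_s)$ for $|t|<r$. The function $\psi^{(j)}$ is monotone and has constant sign. Thus $|\psi^{(j)}|\ge|\psi^{(j)}(0)|$ on one side of zero.

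Take the $j$-th finite difference on that side, with step $r/(2j)$. By the mean value theorem, its modulus is at least $(r/2j)^j|\psi^{(j)}(0)|$. It is also at most $2^jLr^\alpha$. This proves (i).

*Volume:* Translate a grid of mesh $t$ so that no vertex lies in $\Sigma_s$. For each grid cube that meets $\Sigma_s$, choose a face of least dimension $j\ge1$ that meets $\Sigma_s$. The relative boundary of this face misses $\Sigma_s$. The face therefore contains an entire component of the intersection of $\Sigma_s$ with its affine hull.

Only $O((\lambda/t)^{q-j})$ grid flats of dimension $j$ come within distance $2t$ of $Q$. Each carries boundedly many components, and each face belongs to at most $2^q$ cubes. Hence $O((\lambda/t)^{q-1})$ grid cubes cover the part of $\Sigma_s$ within distance $t$ of $Q$. Enlarging them by $t$ proves (ii). □

Define

$$
\rho_s(x):=L^{-1}\min\{1,\operatorname{dist}(T_s(x)+\xi_s,\Sigma_s)\}.
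$$

These functions are independent, 1-Lipschitz, and at most one. If $\xi_s$ is uniform on any cube of width $\lambda\le1$, Lemma 1(ii) gives

$$
\mathbb P(\rho_s(x)\le t)\le Ct/\lambda\qquad(t>0). \tag{4}
$$

Let $B$ be a cube with width $h$ and center $x_B$. If $\rho_s(x_B)\ge h$, then $\rho_s\ge\rho_s(x_B)/2$ on $B$. Lemma 1(i), the chain rule, and the interpolation error bound yield

$$
e_s(B)\le Ch^P\rho_s(x_B)^{\alpha-P}\qquad\text{if }\rho_s(x_B)\ge h. \tag{5}
$$

Interpolation reproduces constants and has bounded operator norm. Hence also

$$
e_s(B)\le Ch^\alpha\qquad\text{in case }(\mathrm H_\alpha). \tag{6}
$$

The next lemma controls how many singular sets pass near one point. Let $J\ge1$ be the smallest number such that

$$
\#\{s:\rho_s(x)\le t\}\le J\max\{1,Nt\}\qquad\text{for all }x\in\mathcal X,\ t>0. \tag{7}
$$

It depends on $\xi=(\xi_1,\dots,\xi_N)$ but not on $a$.

**Lemma 2** (density of singularities) *For $\tau>0$ we have $\mathbb P(J>C+4\tau)\le CN^{d+1}e^{-\tau}$. In particular, $\mathbb EJ^m=O(\log^mN)$ for each fixed $m$. Moreover, for all $x\in\mathcal X$ and $r>0$,*

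$$
\sum_{s:\,\rho_s(x)\ge r}\rho_s(x)^{\alpha-P}\le CJ\max\{1,Nr\}\,r^{\alpha-P}. \tag{8}
$$

*Proof* In (7) it suffices to consider $1/N\le t\le1$. Move $x$ to the nearest point of a grid of mesh $1/N$, and round $2t$ up to a number $t'=2^j/N\le4t$. This does not decrease the count, and it leaves at most $CN^{d+1}$ pairs.

For each pair, the count is a sum of independent indicators. By (4), its mean is $\mu\le CNt'$. The exponential Markov inequality shows that it exceeds $2\mu+\tau Nt'$ with probability at most $e^{(e-1)\mu-2\mu-\tau}\le e^{-\tau}$. A union bound proves the tail estimate.

For (8), group the scenarios by $2^ir\le\rho_s(x)<2^{i+1}r$ and apply (7). The resulting series $\sum_i2^{i(1+\alpha-P)}$ converges. □

Let $K(h,\delta)$ count the dyadic cubes of width $h$ that contain a point with $V(x)\le V^*+\delta<\infty$. The following proof uses Minty's change of variables [21].

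**Lemma 3** (near-optimal cubes) *For every fixed $\xi$ and every $\delta\ge0$,*

$$
\mathbb E_aK(h,\delta)\le C(1+\sqrt\delta/h)^d.
$$

*Proof* Put $R=h+\sqrt\delta$. The claim is trivial for $R>1$.

Suppose $x$ and $x'$ are $\delta$-optimal for the cost vectors $a$ and $a'$. Adding the two optimality inequalities gives $(a-a')^\top(x-x')\le2\delta$. Therefore

$$
\|a-a'\|_2^2+\|x-x'\|_2^2\le\|(a-x)-(a'-x')\|_2^2+4\delta.
$$

Cover $[-1,1]^d$ by $O(R^{-d})$ cubes of width $R$, and classify the $\delta$-optimal pairs $(a,x)$ by the cube containing $a-x$. Each class has diameter $O(R)$. Its cost vectors thus have probability $O(R^d)$, and its points $x$ meet $O((R/h)^d)$ dyadic cubes. Summing over the classes proves the claim. □

### 4.2 Convergence of arbitrary order

The first theorem also holds in a second model, in which only ordinary right-hand sides and recourse costs are random.

**Theorem 1** (convergence order) *Suppose that one of the following holds.*

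*(a) Assumptions 1 and 2 are satisfied.*

*(b) $v_s(x)=\min_y\{f_s(x,y)+c_s^\top y:g_s(x,y)\le b_s\}$, where $f_s,g_s$ are definable and $C^\infty$, the constraints include bounds on $y$, and the vectors $(b_s,c_s)$ are independent and have densities.*

*Then almost surely there are $h_1,C_1>0$, depending on the realized instance, such that the bound PC satisfies*

$$
\min_BV\le\mathrm{LB}(B)+C_1\mathrm W(B)^P
$$

*for all nondegenerate boxes $B\subset\mathcal X$ with $\mathrm W(B)\le h_1$. In particular, infeasibility of every such box is detected.*

*Proof* Call $x$ *regular* for $s$ if $v_s$ is $C^P$ or identically $+\infty$ near $x$, and *singular* otherwise. We show that, almost surely, no point is singular for all members of a set $S$ of $d+1$ scenarios.

*Model (a):* A common singular point has $\rho_s=0$ for all $s\in S$. At the center of a dyadic cube of width $h$ containing it, these $\rho_s$ are at most $h$. By (4) and independence, such a cube exists with probability at most $h^{-d}(Ch)^{d+1}$. This tends to zero with $h$.

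*Model (b):* Fix $x$ and $s$. For almost every $(b_s,c_s)$, every local minimizer satisfies linear independence of the active gradients, strict complementarity, and the second-order sufficient condition [22]. If the problem is feasible, its global minimizer is also unique for almost every $c_s$, because the optimal value is concave in $c_s$ and hence differentiable almost everywhere.

Under these conditions, the minimizer and its multipliers extend to a locally unique smooth branch of KKT points [23]. By compactness and uniqueness, the global minimizers for nearby $x$ converge to the given minimizer, and so they lie on this branch. If instead the problem is infeasible at $x$, compactness makes it infeasible nearby. Thus $x$ is regular for almost every $(b_s,c_s)$.

For each $x$, the exceptional parameters therefore form a definable set of codimension at least one. The definable set of tuples $(x,(b_s,c_s)_{s\in S})$ with $x$ singular for all $s\in S$ then has codimension at least $d+1$. Its projection along the $d$ coordinates of $x$ has measure zero.

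*Conclusion:* Each point has a compact neighborhood on which all but at most $d$ value functions are $C^P$ or identically $+\infty$. For boxes in this neighborhood, interpolation gives $\Gamma(B)=O(\mathrm W(B)^P)$. Take a finite subcover of $\mathcal X$, let $h_1$ be a Lebesgue number for it, and apply (1). □

### 4.3 Scaling with the number of scenarios

Theorem 1 says nothing about the dependence of $h_1$ and $C_1$ on $N$. To count nodes, we must also handle cubes in which $d+1$ singular sets nearly meet. Such cubes may be unusually likely to be near-optimal, for instance if each singularity lowers the cost.

**Theorem 2** (total work) *Let $\eta\in(0,1]$, $P\ge8(d+1)/\eta$, and $\varepsilon\in(0,1/2]$. Under Assumptions 1 and 2, in case $(\mathrm H_\alpha)$ or (G), Algorithm 1 terminates almost surely, and*

$$
\mathbb E[\text{nodes}]\le C\big(N^\theta\log^{2d+1}N+\log(1/\varepsilon)\big),
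$$

$$
\mathbb E[\text{subproblems}]\le C\big(N^{\max\{1,\theta\}+\eta}+N\log(1/\varepsilon)\big).
$$

*Proof* Let $M(h)$ be the number of cubes of width $h$ that are split, and put $\Lambda:=\log^{2d+1}N$.

*Large cubes:* Let $h\ge1/N$. In case (G) we use $M(h)\le h^{-d}$.

In case $(\mathrm H_\alpha)$, apply (6) and (7) to the scenarios with $\rho_s(x_B)<h$, and apply (5) and (8) to the others. With (2), this gives $\Delta(B)\le CJh^{1+\alpha}$. By (3) and Lemma 3, $\mathbb E_aM(h)\le CJ^{d/2}h^{-\theta}$. In both cases, therefore,

$$
\mathbb EM(h)\le C\Lambda h^{-\theta}\qquad(h\ge1/N). \tag{9}
$$

*Small uncrowded cubes:* For $h<1/N$, set

$$
\kappa:=Nh,\qquad\gamma:=\frac1{2d+2},\qquad r:=h\kappa^{-\gamma}.
$$

Then $h<r<1/N$, $\gamma P\ge4$, and $(Nr)^{d+1}=\kappa^{d+1/2}$. Call $B$ *crowded* if at least $d+1$ scenarios satisfy $\rho_s(x_B)\le r$.

If $B$ is uncrowded, all scenarios with $\rho_s(x_B)\le r$ can be omitted in the definition of $\Gamma(B)$. By (2), (5), and (8),

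$$
\Delta(B)\le h^2+CJN^{-1}r^\alpha\kappa^{\gamma P}\le h^2\big(1+CJN^{1-\alpha}\kappa^2\big).
$$

By (3), no such cube is split unless $CJNh^2>\varepsilon$. Lemmas 2 and 3 bound the expected number of split uncrowded cubes by

$$
C\Lambda N^\theta\kappa^d+C\,\mathbb P(CJNh^2>\varepsilon). \tag{10}
$$

*Small crowded cubes in case (G):* By (4) and a union bound over sets of $d+1$ scenarios, the expected number of crowded cubes is at most

$$
h^{-d}(CNr)^{d+1}\le CN^d\kappa^{1/2}. \tag{11}
$$

*Small crowded cubes in case $(\mathrm H_\alpha)$:* The estimates used for large cubes now give $\Delta(B)\le CJN^{-1-\alpha}$. We separate crowding from near-optimality by resampling.

Partition $[0,\sigma]^q$ into cells of width $\sigma/N$. Fix a set $S$ of $d+1$ scenarios. Obtain $\xi'$ from $\xi$ by redrawing each $\xi_s$, $s\in S$, uniformly within its cell. Then $\xi'$ has the law of $\xi$. Given $(a,\xi')$, the vectors $\xi_s$, $s\in S$, are independent and uniform in their cells.

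Let primes denote quantities computed from $\xi'$. Then

$$
|V-V'|\le CN^{-1-\alpha}\ \text{ on }\operatorname{dom}v_0,\qquad|\rho_s-\rho_s'|\le1/N,\qquad J\le J'+d+1.
$$

Call $B$ *promising* if it contains a $C_2JN^{-1-\alpha}$-optimal point. For a sufficiently large constant $C_2$, these estimates and (3) show that every cube split for $(a,\xi)$ is promising for $(a,\xi')$. Also, $\rho_s(x_B)\le r$ implies $\rho'_s(x_B)\le2/N$.

Condition on $(a,\xi')$ and use (4) with $\lambda=\sigma/N$. Since $\xi'$ and $\xi$ have the same law,

$$
\begin{aligned}
&\mathbb P\big(B\text{ is split},\ \rho_s(x_B)\le r\ \forall s\in S\big)\\
&\qquad\le(CNr)^{d+1}\,\mathbb P\big(B\text{ is promising},\ \rho_s(x_B)\le2/N\ \forall s\in S\big).
\end{aligned}
$$

For each $B$, at most $(2J)^{d+1}$ sets $S$ satisfy the last condition, by (7). Sum over $S$ and $B$ and apply Lemma 3. The expected number of split crowded cubes is at most

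$$
\begin{aligned}
C\kappa^{d+1/2}\,\mathbb E\big[J^{d+1}K(h,C_2JN^{-1-\alpha})\big]
&\le C\kappa^{d+1/2}\,\mathbb E\big[J^{3d/2+1}\big]\Big(\frac{N^{(1-\alpha)/2}}{\kappa}\Big)^d\\
&\le C\Lambda N^\theta\kappa^{1/2}.
\end{aligned} \tag{12}
$$

*Number of nodes:* Combining (10)–(12) gives

$$
\mathbb EM(h)\le C\Lambda N^\theta(Nh)^{1/2}+C\,\mathbb P(CJNh^2>\varepsilon)\qquad(h<1/N). \tag{13}
$$

Over dyadic $h$, the probabilities sum to at most $C\,\mathbb E\log(JN/\varepsilon)\le C\log(N/\varepsilon)$. The remaining terms in (9) and (13) form geometric series. Each split creates $2^d$ nodes, so the node bound follows, and with it almost sure termination.

*Number of subproblems:* Consider first the nodes of width at least $h_0$. Together they never require more than $CNh_0^{-d}$ subproblems, which is a fixed power of $N$. By Lemma 2, the event $J>C_3\log N$ therefore contributes $O(1)$ to their expected cost if $C_3$ is large enough. We may restrict attention to $J\le C_3\log N$.

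Let such a node have a parent $B$ of width $h$. Every scenario that it models satisfies $e_s(B)>h_0^2$. By (5), this implies

$$
\rho_s(x_B)\le Ch\,h_0^{-2/P}\le ChN^{\eta/2}.
$$

By (7), the node requires at most $C(\log N)N^{\eta/2}\max\{1,Nh\}$ subproblems. By (9) and (13),

$$
\max\{1,Nh\}\,\mathbb EM(h)\le C\Lambda N^{\max\{1,\theta\}}.
$$

There are $O(\log N)$ such levels, so their expected cost is $O(N^{\max\{1,\theta\}+\eta})$.

Each node of width below $h_0$ requires $O(N)$ subproblems, and its parent has width below $2h_0$. Since $N^\theta(Nh_0)^{1/2}=N^{\theta-d}\le1$, estimate (13) bounds the expected number of these parents by $C(\Lambda+\log(1/\varepsilon))$. The root and the final evaluation add $O(N)$ subproblems. □

**Remark 1** (*avoiding max–min subproblems*) Theorem 1 and the node bound of Theorem 2 can be obtained with ordinary minimization subproblems alone, at a cost of $O(N)$ per node.

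Omit freezing and start from $S=\emptyset$. Solve PC, evaluate the residuals $w_s(v_s-\ell_s)(\hat x_B)$ for $s\notin S$, and add a scenario with the largest residual to $S$. Perform at most $d+1$ rounds, stopping if PC is infeasible or $S$ contains all scenarios. Retain the best bound and the best point, and let $\Delta(B)$ be their gap.

To bound this gap, let $S^*$ attain $\Gamma(B)<\infty$. Residuals outside $S^*$ sum to at most $\Gamma(B)$. If all residuals together exceed $(d+1)\Gamma(B)$, the largest therefore belongs to $S^*$. This can happen at most $d$ times. Hence $\Delta(B)\le(d+1)\Gamma(B)$, which can replace (2).

### 4.4 Limits of scenario decomposition

We now specify the class of bounds within which these results are optimal. In this subsection, constants may also depend on $k$ and $p$.

A *node* is given by closed sets $\mathcal N_0\subset\mathcal X$ and $\mathcal N_s\subset\mathcal X\times\mathcal Y$. It contains the points $(x,y_1,\dots,y_N)$ with $x\in\mathcal N_0$ and $(x,y_s)\in\mathcal N_s$ for all $s$. Let $v_s^{\mathcal N}$ be the value function with this additional restriction. A box $B$ is the node with $\mathcal N_0=B$ and no further restrictions.

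**Definition 1** (*$(k,p)$-bound*) A *$k$-splitting* is a finite family of groups $j$ with objectives

$$
V_j=\beta_{0j}\varphi+\sum_{s=1}^N\beta_{sj}w_sv_s^{\mathcal N}.
$$

Here $\beta_{sj}\ge0$ and $\sum_j\beta_{sj}=1$ for $s=0,\dots,N$. Each group has at most $k$ scenarios with $\beta_{sj}>0$, and terms with coefficient zero are omitted.

A value is a *$(k,p)$-bound* for the node if, for some $k$-splitting, it does not exceed $\sum_j\int V_j\,d\mu_j$ for any probability measures $\mu_j$ on $\mathcal N_0$ whose moments agree up to degree $p$.

If polynomials $\pi_j$ of degree at most $p$ sum to zero, then $\sum_j\min_{\mathcal N_0}(V_j+\pi_j)$ is such a bound, because the integrals of the $\pi_j$ cancel. In particular:

* Dropping the NACs, as in [1, 5], gives $(1,0)$-bounds.
* Dualizing them with any multipliers gives $(1,1)$-bounds.
* By Jensen's inequality, scenario-wise convex relaxation of the deterministic equivalent gives $(1,1)$-bounds.
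* Algorithm 1 uses $(d,P-1)$-bounds.

**Lemma 4** (moment matching) *There is $c=c(d,p)>0$ with the following properties.*

*(i) For every nonempty compact $A\subset\mathbb R^d$, there are probability measures $\mu_x$ on $A$, one for each $x\in A$, whose moments agree up to degree $p$ and for which $\mu_x(\{x\})\ge c$.*

*(ii) Let $\mu$ be uniform on a nondegenerate box $U$, and let $F\subset U$ be measurable with $\mu(F)\le c$. Then some probability measure on $U\setminus F$ has the same moments as $\mu$ up to degree $p$.*

*Proof* (i) The moment vectors of probability measures on $A$ form a compact convex set of some dimension $D<\binom{d+p}{p}$. The case $D=0$ is immediate. Otherwise, let $m$ be its centroid. By Minkowski's centroid theorem [24], the set contains $m+(m-m')/D$ whenever it contains $m'$. Taking $m'$ to be the moment vector of the point mass at $x$ gives a measure with moment vector $m$ and mass at least $1/(D+1)$ at $x$.

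(ii) By affine invariance, assume that $U$ is the unit cube. We seek a density $(1+\pi)\mathbf 1_{U\setminus F}$ with $\deg\pi\le p$. The moment conditions are

$$
\int_{U\setminus F}\pi\psi\,d\mu=\int_F\psi\,d\mu\qquad(\deg\psi\le p).
$$

In an orthonormal polynomial basis, the matrix of this system is $I+O(\mu(F))$ and its right-hand side is $O(\mu(F))$. For small $c$, it has a solution with $|\pi|\le1$ on $U$. □

**Proposition 1** (necessity of $d$ coupled scenarios) *Let $d\ge2$ and $p\ge0$. There are an instance satisfying Assumptions 1 and 2 and a constant $c>0$ such that, for every realization, there are arbitrarily small cubes $B$ on which every $(d-1,p)$-bound is at most $\min_BV-c$.*

*Proof* Take $N=d+1$, equal weights, $v_0=0$, $\sigma=1/(4d)$, and

$$
u(z)=\min\{-y:y\in[0,1],\ yz\ge0\}=-\mathbf 1_{\{z\ge0\}}.
$$

Let $T_s(x)=x_s-\frac12$ for $s<d$, and $T_d(x)=x_d-\frac12-\sum_{i<d}(x_i-\frac12)$. Let $T_{d+1}\equiv-1$, so that $v_{d+1}\equiv0$.

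The quantities $z_s=T_s(x)+\xi_s$, $s\le d$, vanish simultaneously at a point $x^\circ\in[\frac14,\frac12]^d$. For $h\le1/10$, write $x=x^\circ+h\zeta$ and let $B$ be the cube

$$
\zeta\in[-1,1]^{d-1}\times[-\tfrac52,-\tfrac12].
$$

On $B$ we have $\sum_{s\le d}z_s=h\zeta_d<0$. Hence $\min_BV\ge\min_B\varphi-(d-1)/N$.

Let $\mu$ be uniform on the sub-box $U$ where $\zeta_1,\dots,\zeta_{d-1}\ge0$. On $U$ we have $v_s=-1$ for all $s<d$. For $i<d$, let $x^i$ be the point with $\zeta_i=-1$, $\zeta_d=-\frac12$, and all other coordinates zero. At $x^i$ we have $v_s=-1$ for all $s\le d$ except $s=i$.

Let $\psi_i$ be the polynomial that represents evaluation at $x^i$ among polynomials of degree at most $p$ in $L^2(\mu)$. For a small $c'>0$, independent of $h$ by affine invariance,

$$
\mu^i=(1-c'\psi_i)\mu+c'\delta_{x^i}
$$

is a probability measure with the same moments as $\mu$.

A group containing scenario $d$ omits some $i<d$, and we assign $\mu^i$ to it. All other groups receive $\mu$. Then $\sum_j\int V_j\,d\mu_j\le\max_B\varphi-(d-1+c')/N$. The gap is thus at least $c'/N-O(h)$. □

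**Theorem 3** (optimality of the exponent) *Fix $d,k\ge1$ and $p\ge0$. In each case below there are instances with quadratic data that satisfy Assumptions 1 and 2 with constants independent of $N$. For large $N$, the stated conclusion holds with probability at least $1-1/N$.*

*(a) Case $(\mathrm H_\alpha)$, with $\varepsilon\le N^{-1-\alpha}$: every family of nodes that covers the feasible set, and in which each node has a $(k,p)$-bound of at least $V^*-\varepsilon$, has at least $c(N/\log N)^{d(1-\alpha)/2}$ members.*

*(b) Case (G), with $\varepsilon\le1$: every family of boxes that covers $\mathcal X$, and in which each box has such a bound, has at least $c(N/\log N)^d$ members.*

*Proof* Take $w_s=1/N$, $\sigma=1$, and $\tau=C_0(\log N)/N$. Partition $[0,1]$ into equal intervals of length between $\tau/4$ and $\tau/2$. For large $C_0$, Chernoff's inequality shows that the following holds with probability at least $1-1/N$: for each coordinate $i$, every interval contains between $N\tau/8$ and $N\tau$ of the numbers $\xi_{s,i}$. We work on this event.

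*Instance for (a):* Let $q=d$, $T_s(x)=-x$, and $v_0(x)=\sum_i(x_i-\frac34)^2$. The recourse problem minimizes $-\sum_iy_i$ over $y\in[0,1]^d$ subject to

$$
y_i(\tau^{1-\alpha}y_i\pm z_i-\tau)\le0,\qquad i=1,\dots,d.
$$

This is a fixed quadratic family with parameter $\omega=(\tau,\tau^{1-\alpha})\in[0,1]^2$. Its value is

$$
u(z)=-\tau^{\alpha-1}\sum_i\max\{0,\tau-|z_i|\},
$$

which is $\alpha$-Hölder with constant $d$. The optimal recourse decisions $y^*(x)$ are unique and continuous in $x$.

After subtracting a constant, $\varphi(x)=\|x-x^\circ\|_2^2$ with $x^\circ\in[\frac14,\frac34]^d$. For each $x$ and $i$, at most $10N\tau$ scenarios satisfy $|\xi_{s,i}-x_i|\le\tau$. Thus

$$
V^*-\varepsilon\ge-(10d+1)\tau^{1+\alpha}. \tag{14}
$$

Let $R$ be the cube with center $x^\circ$ and half-width $\tau^{(1+\alpha)/2}$. For large $N$ it lies in $\mathcal X$, and $\varphi\le d\tau^{1+\alpha}$ on it.

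*Volume covered by one node:* For a node of the family, let $A$ be the set of $x\in R$ such that the node contains $(x,y^*(x))$. These compact sets cover $R$, and $v_s^{\mathcal N}=v_s$ on $A$. Assume that $A$ is nonempty. Call scenario $s$ *hit* if $v_s\le-\tau^\alpha/2$ somewhere on $A$, and let $H$ be the number of hit scenarios.

In each group that contains a hit scenario, select a hit scenario with the largest coefficient $\beta_{sj}$. Assign to the group the measure from Lemma 4(i) with an atom at a point where this scenario has value at most $-\tau^\alpha/2$. Assign any measure from the same family to the other groups.

The selected coefficients sum to at least $H/k$, and all $v_s$ are nonpositive. The bound of the node is therefore at most

$$
d\tau^{1+\alpha}-\frac{c\,\tau^\alpha H}{2kN}.
$$

By (14), it follows that $H\le CN\tau$.

If the $i$-th coordinate projection of $A$ meets an interval of the partition, then all scenarios with $\xi_{s,i}$ in that interval are hit. Each interval contains at least $N\tau/8$ scenarios, so each projection meets at most $C$ intervals. Consequently $\operatorname{vol}(A)\le C\tau^d$. Since $\operatorname{vol}(R)\ge\tau^{d(1+\alpha)/2}$, at least $c\,\tau^{-d(1-\alpha)/2}$ nodes are needed.

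*Instance for (b):* Let $q=1$, $T_s(x)=-\frac2d\sum_ix_i$, and $v_0(x)=8\sum_ix_i$. Let $\mathcal Y$ be a single point, let $f=0$, and impose the constraint $z^2\ge\tau^2$.

Every point of $[0,1]$ lies within $\tau/2$ of some $\xi_s$. Hence all $x$ with $\sum_ix_i\le d/2$ are infeasible, whereas $(1,\dots,1)$ is feasible. It follows that $4d\le V^*<\infty$. On $R=[0,\frac14]^d$ we have $\varphi\le9d/4<V^*-\varepsilon$.

Let $B$ be a box of the family such that $U=B\cap R$ is nondegenerate, and let $\lambda$ be the longest side of $U$. Each scenario is infeasible on at most a fraction $d\tau/\lambda$ of $U$. If $kd\tau/\lambda\le c$, Lemma 4(ii) gives every group a measure on its feasible part of $U$, and all these measures have the same moments. The bound is then at most $\max_R\varphi$, a contradiction.

Thus $\lambda\le C\tau$ for every such box, and at least $c\,\tau^{-d}$ boxes are needed to cover $R$. □

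Every node requires at least one bounding operation, and returning a solution requires $N$ recourse decisions. The exponent $\max\{1,\theta\}$ in Theorem 2 is therefore optimal for the algorithms covered by Theorem 3. Part (a) permits nodes of any shape within each scenario, so second-stage branching does not circumvent it. Regions discarded by range reduction count as nodes whenever they are needed to complete the cover.

## 5 Summary and outlook

For randomly perturbed problems with definable data, coupling $d$ scenarios per node restores any desired convergence order, even when the value functions jump or become infinite. In fixed dimension, the expected number of subproblems is then polynomial in the number of scenarios and logarithmic in $1/\varepsilon$. The exponent $\max\{1,\theta\}$ is determined by the regularity of the recourse and the number of first-stage variables, and it is sharp in the sense of Theorem 3.

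The results have four limitations.

* They count exact global solutions of subproblems of bounded size. Unlike MUSE-BB, the algorithm retains nested global optimization, and we have not analyzed the work inside those subproblems.
* The constants are not explicit and depend on the dimensions and the perturbation size. Theorem 2 also uses multipliers of high degree, and we report no computational results.
* Theorem 3 concerns a class of relaxations. It is not a lower bound for all algorithms, and it does not cover unrestricted nonlinear multipliers [13].
* In the Hölder case, Theorem 3 uses tolerances that decrease with $N$. It does not exclude linear scaling at a fixed coarse tolerance.

Two questions remain open. The first is whether Theorem 2 extends to model (b) of Theorem 1. The second is whether the coupled subproblems can share their second-stage trees across nodes, as in the projected multisection outlined in [1].

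## References

1. Langiu, M., Dahmen, M., Bongartz, D., Mitsos, A.: MUSE-BB: a decomposition algorithm for nonconvex two-stage problems using strong multisection branching. J. Glob. Optim. **92**, 837–888 (2025)
2. Birge, J.R., Louveaux, F.: Introduction to Stochastic Programming. Springer, New York (2011)
3. Carøe, C.C., Schultz, R.: Dual decomposition in stochastic integer programming. Oper. Res. Lett. **24**, 37–45 (1999)
4. Kannan, R.: Algorithms, analysis and software for the global optimization of two-stage stochastic programs. Ph.D. Thesis, MIT (2018)
5. Cao, Y., Zavala, V.M.: A scalable global optimization algorithm for stochastic nonlinear programs. J. Glob. Optim. **75**, 393–416 (2019)
6. Li, C., Grossmann, I.E.: A generalized Benders decomposition-based branch and cut algorithm for two-stage stochastic programs with nonconvex constraints and mixed-binary first and second stage variables. J. Glob. Optim. **75**, 247–272 (2019)
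7. Robertson, D., Cheng, P., Scott, J.K.: On the convergence order of value function relaxations used in decomposition-based global optimization of nonconvex stochastic programs. J. Glob. Optim. (2025)
8. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. **5**, 253–265 (1994)
9. Kannan, R., Barton, P.I.: The cluster problem in constrained global optimization. J. Glob. Optim. **69**, 629–676 (2017)
10. Sandıkçı, B., Kong, N., Schaefer, A.J.: A hierarchy of bounds for stochastic mixed-integer programs. Math. Program. **138**, 253–272 (2013)
11. Crainic, T.G., Hewitt, M., Maggioni, F., Rei, W.: Partial Benders decomposition: general methodology and application to stochastic network design. Transp. Sci. **55**, 414–435 (2021)
12. Cifuentes, D., Dey, S.S., Xu, J.: Lagrangian dual with zero duality gap that admits decomposition. arXiv:2411.12085 (2024)
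13. Zhang, P., Jiang, R.: Generalized dual decomposition. arXiv:2605.14273 (2026)
14. Ahmed, S., Tawarmalani, M., Sahinidis, N.V.: A finite branch-and-bound algorithm for two-stage stochastic integer programs. Math. Program. **100**, 355–377 (2004)
15. Dey, S.S., Molinaro, M., Xu, J.: Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383 (2026)
16. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
17. Greengard, L., Rokhlin, V.: A fast algorithm for particle simulations. J. Comput. Phys. **73**, 325–348 (1987)
18. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
19. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Springer, Berlin (2004)
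20. Gromov, M.: Entropy, homology and semialgebraic geometry. Astérisque **145–146**, 225–240 (1987)
21. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
22. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
23. Fiacco, A.V.: Introduction to Sensitivity and Stability Analysis in Nonlinear Programming. Academic Press, New York (1983)
24. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
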